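# The Exact Privacy Cost of Successive Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost in differential privacy of hyperparameter tuning by successive halving. Suppose that training one run up to the $\ell$-th of $L$ checkpoints is $\varepsilon_\ell$-private. With suitably randomized promotion quotas, successive halving is $(2+\kappa)(\varepsilon_1+\dots+\varepsilon_L)$-private, for any $\kappa>0$ and however many runs it starts. No tuner that matches its performance can lower the factor 2. As an application we obtain a private form of Hyperband. This answers, for early-stopping methods, a question of Liu and Talwar [13].

## 1 Introduction

We study a tuner that trains many models on one sensitive dataset. It inspects them at a sequence of checkpoints, or *rungs*, abandons those that look poor, and releases one finished model. Each training run is differentially private. The decision to abandon a run, however, depends on all the other runs. Composition therefore charges for every run that was started, while the purpose of early stopping is to start very many.

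Let $\varepsilon_\ell$ be the privacy cost of one run up to rung $\ell$. We consider three kinds of early stopping.

- *Index rules* rate each run by a fixed function of its own history. They cost no more than random search, namely $(2+\kappa)\varepsilon_L$.
- *Successive halving* keeps the best fraction $1/\eta$ of the runs at each rung. If the quotas may vary by a factor that does not depend on the number of runs, it can be performed at cost $(2+\kappa)\sum_\ell\varepsilon_\ell$. As $\eta$ grows, every tuner that matches it must pay $(2-o(1))\sum_\ell\varepsilon_\ell$ in the worst case.
- *Successive halving with exact quotas* cannot be matched by a black-box tuner at a bounded multiple of $\varepsilon_L$, even with three rungs.

The second statement is the main result. Its upper bound comes from one procedure that has two descriptions. In one it is successive halving, with quotas drawn independently of the data. In the other it is a sequence of $L$ random searches, each of which reveals a single run. The lower bound constructs a trainer on which a successful tuner must disclose the position of every one of its $L$ cuts.

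The closest earlier work concerns random search, which is the case $L=1$. Liu and Talwar [13] showed that the best of a geometric number of $\varepsilon$-private runs is $3\varepsilon$-private, and that private selection must in general lose a factor of 2. They asked whether adaptive tuning algorithms can also be made private. Papernot and Steinke [16] reached the factor $2+\kappa$ with negative binomial counts and treated Rényi privacy; see also Cohen et al. [2]. Wang et al. [18] let the distribution of new configurations depend on earlier runs. They pay an additional cost governed by how far that distribution may move, and they train every run to completion. Successive halving is due to Karnin, Koren and Somekh [10]. It was brought to tuning by Jamieson and Talwalkar [9], and is the core of Hyperband [12]. We know of no earlier privacy bound for it other than composition over its runs.

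Further approaches to private tuning may be found in [4], [11] and [15]. Tuners that adapt the distribution of new configurations, such as Bayesian optimization, are outside the scope of this paper.

Section 2 sets out the model and the benchmark. Section 3 treats random search and index rules. Section 4 reduces successive halving to random search and proves the matching lower bound. Section 5 covers Rényi privacy, fixed $\eta$, Hyperband and exact quotas. The more computational proofs are collected in Section 6.

## 2 Problem Formulation

### 2.1 Probability Framework

A dataset is a finite multiset of records. Two datasets are *neighbors* if they differ by the addition or removal of one record. A random output is $(\varepsilon,\delta)$-DP if $P_D(E)\le e^\varepsilon P_{D'}(E)+\delta$ for all events $E$ and all neighbors $D,D'$. It is $\varepsilon$-DP if this holds with $\delta=0$.

We use three standard facts [6]. Post-processing preserves privacy. The parameters $\varepsilon$ add under adaptive composition. For datasets at distance $k$,
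$$P_D(E)\le e^{k\varepsilon}\big(P_{D'}(E)+k\delta\big).\tag{1}$$

A *trainer* assigns to each dataset the law of a *run* $(Z_1,\dots,Z_L)$. Here $Z_\ell$ is the whole history up to rung $\ell$, including the randomly drawn hyperparameters. The *score* $S_\ell$ is a fixed real function of $Z_\ell$, such as a noisy validation accuracy.

**Assumption 1:** Given the dataset, different runs are independent and identically distributed.

**Assumption 2:** For each $\ell$, the history $Z_\ell$ is $\varepsilon_\ell$-DP, where $0<\varepsilon_1\le\dots\le\varepsilon_L$.

Each run carries, as part of $Z_1$, an independent uniform label in $[0,1]$. Labels break ties in all comparisons between runs.

### 2.2 Tuners and the Benchmark

In each round, a *tuner* either starts a run and observes its $Z_1$, or advances an existing run by one rung. Its choices may depend on everything observed so far and on independent randomness. In the end it releases the history of a run that it has brought to rung $L$, or the symbol $\bot$. Its *privacy cost* is the least $\varepsilon$ for which the release is $\varepsilon$-DP. As in [13, 16], nothing else is public, and in particular the number of runs is not.

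For integers $N_1\ge\dots\ge N_L\ge0$, *successive halving* $\mathrm{SH}(N)$ starts $N_1$ runs. At each rung $\ell<L$ it promotes the $N_{\ell+1}$ survivors with the highest $S_\ell$. It releases the best survivor at rung $L$, or $\bot$ if there is none.

Fix a *schedule* of integers $n_1\ge\dots\ge n_L\ge1$, a slack $W\ge1$ and a failure probability $\beta\in(0,1/4]$. The *geometric schedule* with integer ratio $\eta\ge2$ is $n_\ell=\eta^{L+1-\ell}$. The *window* is the set of non-increasing integer vectors $N$ with $n_\ell\le N_\ell\le Wn_\ell$ for all $\ell$.

**Definition 1 (Matching).** A score $v$ is *attainable* on a dataset if, for every $N$ in the window, $\mathrm{SH}(N)$ releases a run with $S_L\ge v$ with probability at least $1-\beta$.

A tuner *matches* successive halving on a trainer if the following holds for every dataset and every attainable $v$. With probability at least $1-2\beta$, it releases a run with $S_L\ge v$ and brings at most $Wn_\ell$ runs to each rung $\ell$.

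**Remark 1.** The definition asks the tuner to succeed whenever successive halving succeeds without fine adjustment of its quotas. Proposition 8 shows that some tolerance of this kind is necessary.

**Notation.** Throughout, $t=5L/\beta$, so that $t\ge20$.

**Example 1.** Take $L=5$ and $n=(243,81,27,9,3)$. If every $\varepsilon_\ell$ equals $\varepsilon$, composition over the runs of $\mathrm{SH}(n)$ gives $243\varepsilon$. If $\varepsilon_\ell=3^{\ell-5}\varepsilon$, it gives $11\varepsilon$. Randomizing the quotas as in Section 4, with $\kappa=1$, gives $15\varepsilon$ and less than $4.5\varepsilon$ respectively. The first two numbers grow proportionally when the schedule is scaled up, and the last two do not change.

## 3 Tuning with a Single Comparison: Index Rules

We first record the privacy of random search in the form that we need. The calculation is that of [13] for $\kappa=1$, and that of [16] in general, up to the treatment of an empty sample.

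For $\kappa,\theta>0$, write $M\sim\mathrm{NB}(\kappa,\theta)$ if $M$ is Poisson with random mean $\theta G$, where $G$ is a gamma variable of shape $\kappa$ and scale 1.

**Lemma 1 (Random Search).** *Let $Y$ be $\varepsilon$-DP. Fix a set $E$ of eligible values, and a ranking under which independent copies of $Y$ are almost surely not tied. Draw $M\sim\mathrm{NB}(\kappa,\theta)$ copies, and output the best eligible one, or $\bot$ if there is none. The output is $(2+\kappa)\varepsilon$-DP.*

**Proof.** Let $P_D$ be the law of $Y$, and let $q_D(y)$ be the probability that $Y$ is eligible and better than $y$. Given $G$, the copies form a Poisson process with intensity $\theta GP_D$. On $E$, the output therefore has conditional law $\theta Ge^{-\theta Gq_D(y)}P_D(dy)$. Averaging over $G$, its law is
$$\frac{\kappa\theta\,P_D(dy)}{(1+\theta q_D(y))^{1+\kappa}}\ \text{ on }E,\qquad \frac1{(1+\theta P_D(E))^{\kappa}}\ \text{ at }\bot.\tag{2}$$
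Between neighbors, each of $P_D(dy)$, $1+\theta q_D(y)$ and $1+\theta P_D(E)$ changes by a factor of at most $e^\varepsilon$. $\square$

An *index tuner* is specified by fixed real functions $I_\ell(Z_\ell)$. It starts $M\sim\mathrm{NB}(\kappa,\theta)$ runs and repeatedly selects the run with the largest current index. If that run is at rung $L$ it is released, and otherwise it is advanced. Examples include optimistic extrapolation of learning curves, and Gittins policies computed from a public prior, cf. [5, 17].

**Theorem 1 (Index Rules Cost No More than Random Search).** *Every index tuner is $(2+\kappa)\varepsilon_L$-DP.*

**Proof.** Imagine all $M$ runs drawn in full, and rank them by $\min_\ell I_\ell(Z_\ell)$. Let the best run have minimum $w$. The current index of that run is never below $w$. Every other run has a rung at which its index is below $w$, with ties broken by labels. It cannot be selected at that rung, so it is never released. The tuner thus releases the best run in a fixed ranking, and Lemma 1 applies. $\square$

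**Remark 2.** Passing to the running minimum of an index is Weber's prevailing-charge device [19]. For the corresponding pathwise statement about the first process to halt, see Cowan, Katehakis and Ross [3, Theorem 1].

## 4 Tuning with a Comparison at Every Rung

An index rule must know in advance how a score at one rung compares with a score at another. Successive halving needs no such knowledge, because it obtains a separate cut at each rung from the data. We now find the price of these cuts.

### 4.1 Colored Halving

**Definition 2 (Colored Halving).** Fix $\kappa,\theta_1,\dots,\theta_L>0$.

1. Draw independent gamma variables $G_1,\dots,G_L$ of shape $\kappa$ and scale 1, and put $\Lambda_j=\theta_jG_j$.
2. Start a Poisson number of runs with mean $\sum_j\Lambda_j$. Give each run, independently, the color $j$ with probability proportional to $\Lambda_j$.
3. At rung $\ell<L$, call the best survivor of color $\ell$ the *gate*. Promote exactly those survivors that beat the gate. If there is no survivor of color $\ell$, promote all survivors.
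4. Release the best survivor at rung $L$, or $\bot$ if there is none.

No run of color $\ell$ passes rung $\ell$. In particular, all survivors at rung $L$ have color $L$.

**Proposition 1 (Equivalent Random Searches).** *Colored halving is an adaptive composition of $L$ searches as in Lemma 1, the $\ell$-th being applied to $Z_\ell$ with parameters $(\kappa,\theta_\ell)$. Hence it is $(2+\kappa)\sum_\ell\varepsilon_\ell$-DP.*

**Proof.** By Poisson splitting, the color classes are independent, and class $\ell$ consists of $\mathrm{NB}(\kappa,\theta_\ell)$ independent runs. For $\ell<L$, let $Y_\ell$ be the history up to rung $\ell$ of the $\ell$-th gate, or $\bot$ if there is none. Let $Y_L$ be the release.

A run reaches rung $\ell$ exactly when it beats $Y_j$ at rung $j$ for each $j<\ell$ with $Y_j\ne\bot$. For given $Y_1,\dots,Y_{\ell-1}$, this is a fixed condition on its own $Z_\ell$, which we take as eligibility. Then $Y_\ell$ is the best eligible member of class $\ell$.

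By induction, $Y_1,\dots,Y_{\ell-1}$ are functions of the earlier classes, so they are independent of class $\ell$. Lemma 1 therefore applies conditionally to each $Y_\ell$, and composition gives the claim. $\square$

### 4.2 The Equivalent Quotas

Let $N_\ell$ be the number of runs that colored halving brings to rung $\ell$. We regard its runs as the first $N_1$ terms of an infinite i.i.d. sequence.

**Proposition 2 (The Quotas Do Not Depend on the Data).** *The vector $N$ is independent of the sequence of runs, and colored halving coincides with $\mathrm{SH}(N)$. Given $\Lambda$, the law of $N$ is that of*
$$N_\ell=\min(N_1,X_1,\dots,X_{\ell-1}).\tag{3}$$
*Here $N_1$ is Poisson with mean $\sum_j\Lambda_j$. The variable $X_j$ counts the failures before the first success in trials with success probability $\pi_j=\Lambda_j/\sum_{i\ge j}\Lambda_i$. These variables are independent given $\Lambda$.*

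**Proof.** The promoted runs are always the highest-ranked survivors, so the procedure coincides with $\mathrm{SH}(N)$.

Condition on $\Lambda$ and on the entire sequence of runs. The set of survivors at rung $\ell$ is then determined by $N_1,\dots,N_\ell$. We claim that, given these numbers, the colors of the survivors are i.i.d., with probabilities proportional to $\Lambda_j$ on $j\ge\ell$. This holds for $\ell=1$.

Suppose that it holds for $\ell$. Read the survivors from best to worst, asking of each only whether its color is $\ell$. The answers are independent trials with success probability $\pi_\ell$, so $N_{\ell+1}$ has the law of $\min(N_\ell,X_\ell)$. Of the promoted runs we have learned only that their colors exceed $\ell$. This proves the claim for $\ell+1$.

These transition laws do not involve the runs, which gives both the independence and (3). $\square$

**Proposition 3 (The Quotas Stay in the Window).** *Let $\kappa\in(0,1]$, and put*
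$$\theta_\ell=\frac{n_1}{n_{\ell+1}}\ \ (\ell<L),\qquad \theta_L=n_1t^{1+1/\kappa}\ln t,\qquad W_0(\kappa)=2t^{1+2/\kappa}(\ln t)^3.$$
*If $W\ge W_0(\kappa)$, then $N$ lies in the window with probability at least $1-\beta$.*

The proof is given in Section 6.

**Remark 3.** The slack $W_0$ does not depend on the schedule, and it is needed only to control all quotas at once. On average, the usual rate of elimination can be kept in full. Take $\kappa=2$ and $\theta_\ell=\eta^\ell$ for $\ell<L$. Then $\mathbb E[1/G_j]=1$, and (3) gives $\mathbb EN_{\ell+1}\le\mathbb EX_\ell\le\eta^{-\ell}\,\mathbb EN_1$.

### 4.3 A Hard Trainer

In this subsection the schedule is geometric, $n_{L+1}=1$, and
$$B=16t^2W^2,\qquad \eta\ge\max(B,e^{\varepsilon_L})^{16}.\tag{4}$$
Define
$$k=\Big\lceil\frac{\ln\eta}{16\varepsilon_L}\Big\rceil,\qquad \xi=\eta^{-1/4},\qquad \phi=\frac{8tW}{\eta},$$
$$\varepsilon'_\ell=(1-2\xi)\varepsilon_\ell,\qquad R_\ell=e^{2k\varepsilon'_\ell},\qquad m_\ell=\lceil R_\ell/B\rceil.$$
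By (4), we have $\frac1{16}\ln\eta\le k\varepsilon_L\le\frac18\ln\eta$ and $\xi\le\frac14$. Consequently,
$$B\le R_L\le\eta^{1/4},\qquad m_\ell\le m_L\le 2R_L/B\le\eta^{1/4},\qquad \phi\le\eta^{-3/4}.\tag{5}$$

A run descends a tree whose nodes at depth $\ell$ are the sequences $y=(y_1,\dots,y_\ell)$ with $1\le y_j\le m_j$. It begins at the root. At each rung it either moves to a child or *fails*. A failed run has score 0 from then on. The score of a node at depth $\ell$ is its rank, counted upward from 1, in the lexicographic order of
$$(-y_1,\dots,-y_{\ell-1},\,y_\ell).\tag{6}$$
Thus a large coordinate helps a run at the rung where it appears, and harms it afterwards.

Fix a leaf $x$, and let $x^\ell$ be its ancestor at depth $\ell$. Call a node $y$ at depth $\ell<L$ *heavy* if $y\le x^\ell$ lexicographically. Among the leaves, only $x$ is heavy. Let $\sigma_x(y)=1$ for heavy nodes and $\sigma_x(y)=-1$ otherwise. For real $h\in[0,k]$, let $P_{x,h}$ be the law under which a node $y$ at depth $\ell\ge1$ is visited with probability
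$$p(y)=\phi^\ell\exp\big((\sigma_x(y)h-k)\,\varepsilon'_\ell\big).\tag{7}$$
The law $P_{x,0}$ does not depend on $x$, and we call it $P_0$. Under $P_{x,k}$, a heavy node at depth $\ell$ has probability $\phi^\ell$, and any other has probability $\phi^\ell/R_\ell$.

The records of a dataset are leaves. Let $d_x(D)$ be the number of copies of $x$ in $D$ minus the number of all other records. At most one $x$ has $d_x(D)>0$. If there is such an $x$, the trainer uses $P_{x,\min(k,d_x(D))}$, and otherwise it uses $P_0$. Write $D_x$ for the dataset consisting of $k$ copies of $x$.

**Proposition 4 (Privacy of the Trainer).** *The laws (7) are well defined, and the trainer satisfies Assumption 2.*

This is verified in Section 6.

**Proposition 5 (A Matching Tuner Discloses the Leaf).** *On $D_x$, the score of $x$ is attainable. Every matching tuner releases a run ending at $x$ with probability at least $1/4$.*

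**Proof.** Fix $N$ in the window, and run $\mathrm{SH}(N)$ on $D_x$. Let $\mathcal E_\ell$ be the event that every run about to be advanced to rung $\ell$ is at a node $y\ge x^{\ell-1}$, and that at least half of them are at $x^{\ell-1}$. The event $\mathcal E_1$ is certain.

Condition on the observations before rung $\ell$, and suppose that $\mathcal E_\ell$ holds. Each run at $x^{\ell-1}$ moves to $x^\ell$ independently with probability $\phi$. The number that do so is binomial, with mean
$$\mu\ge\phi n_\ell/2=4tWn_{\ell+1}.$$
By Chebyshev's inequality, it is at least $\mu/2\ge Wn_{\ell+1}$, except with probability $4/\mu\le1/t$.

By (6) and $\mathcal E_\ell$, the only runs that outscore $x^\ell$ are those that move from $x^{\ell-1}$ to a child with $y_\ell>x_\ell$. Call them *rivals*. These children are not heavy, and there are at most $m_\ell-1\le R_\ell/B$ of them. The expected number of rivals is therefore at most
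$$\frac{Wn_\ell\,\phi}{B}=\frac{n_{\ell+1}}{2t}.$$
By Markov's inequality, there are at most $n_{\ell+1}/2$ rivals, except with probability $1/t$.

Suppose that both bounds hold and $\ell<L$. Since $n_{\ell+1}\le N_{\ell+1}\le Wn_{\ell+1}$, every promoted run is a rival or is at $x^\ell$, and at least half are at $x^\ell$. This is $\mathcal E_{\ell+1}$. For $\ell=L$, the first bound says that some run reaches $x$. The total failure probability is at most $2L/t\le\beta$, so the score of $x$ is attainable.

Now consider an arbitrary tuner on $D_x$. By (6), a leaf that outscores $x$ has a parent $y\le x^{L-1}$. That parent is heavy and the leaf is not. Hence, whichever run is advanced to rung $L$, its conditional probability of outscoring $x$ is at most
$$m_L\phi/R_L\le2\phi/B.$$
The probability that this happens among the first $W\eta$ completed runs is at most $2W\eta\phi/B=1/t$. Distinct leaves have distinct scores. A matching tuner therefore releases a run ending at $x$ with probability at least $1-2\beta-1/t\ge1/4$. $\square$

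### 4.4 The Optimal Privacy Cost

**Theorem 2 (The Privacy Cost of Successive Halving).**

*(a) For every schedule, every $\kappa\in(0,1]$ and every $W\ge W_0(\kappa)$, colored halving with the parameters of Proposition 3 matches successive halving on every trainer. Its privacy cost is at most*
$$(2+\kappa)\sum_{\ell=1}^L\varepsilon_\ell.$$

*(b) Let the schedule be geometric and let (4) hold. There is a trainer satisfying Assumptions 1 and 2 on which every matching $(\varepsilon,\delta)$-DP tuner, with $0\le\delta\le\varepsilon_L/(n_1^{1/4}\ln\eta)$, has*
$$\varepsilon\ \ge\ 2\sum_{\ell=1}^L\varepsilon_\ell-32L\varepsilon_L\frac{\ln B}{\ln\eta}.$$

We state a consequence before the proof. For the geometric schedule, let $\varepsilon^*(\eta,W)$ be the supremum, over trainers, of the infimum of the privacy costs of the tuners that match on that trainer.

**Corollary 1.** *Fix $L$, $\beta$ and $\varepsilon_1,\dots,\varepsilon_L$. If $\eta,W\to\infty$ with $\ln W=o(\ln\eta)$, then*
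$$\varepsilon^*(\eta,W)\longrightarrow2(\varepsilon_1+\dots+\varepsilon_L).$$

**Proof.** For each fixed $\kappa$, part (a) eventually applies. Condition (4) also eventually holds, and the error term in part (b) tends to zero. $\square$

**Proof of Theorem 2.**

*Step 1: The upper bound.* The privacy claim is Proposition 1. By Proposition 3, the quotas lie in the window with probability at least $1-\beta$, and then the limits $Wn_\ell$ are respected. By Proposition 2, conditionally on such quotas, an attainable score is reached with probability at least $1-\beta$. This proves (a).

*Step 2: Packing.* We apply the packing method of Hardt and Talwar [8] to the trainer of Section 4.3. It has $M=\prod_\ell m_\ell$ leaves. By (5), $M\le n_1^{1/4}$, and so $k\delta\le1/M$. On the empty dataset, some leaf $x$ is released with probability at most $1/M$. The dataset $D_x$ is at distance $k$ from the empty one. Proposition 5 and (1) give
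$$\frac14\le e^{k\varepsilon}\,\frac2M.$$

*Step 3: The constant.* Since $m_\ell\ge R_\ell/B$, Step 2 yields
$$\varepsilon\ge2(1-2\xi)\sum_\ell\varepsilon_\ell-\frac{L\ln B+\ln8}{k}.$$
We have $1/k\le16\varepsilon_L/\ln\eta$ and $\xi\le4/\ln\eta$. The right side therefore falls short of $2\sum_\ell\varepsilon_\ell$ by at most
$$\frac{16\varepsilon_L}{\ln\eta}\,(L+L\ln B+\ln8)\le32L\varepsilon_L\frac{\ln B}{\ln\eta},$$
where we used $\ln B\ge8$. This proves (b). $\square$

**Remark 4.** Part (b) does not require the tuner to resemble successive halving. Its proof applies even if the tuner knows the trainer and reads the dataset directly, provided that it releases a run it has trained. For $L=1$ it gives the factor 2 familiar from [13].

## 5 Additional Tuning Schemes

We next apply the preceding results to other privacy notions and schedules, and then return to the role of the window.

**1. Rényi privacy and noisy gradient descent.** An output is $\rho$-zCDP [1] if, for every $\alpha>1$, the Rényi divergence $D_\alpha$ between its laws on neighbors is at most $\alpha\rho$.

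**Proposition 6.** *Replace Assumption 2 by the assumption that $Z_\ell$ is $\rho_\ell$-zCDP, and let $\kappa\le1$. On neighboring datasets, the release of colored halving satisfies, for every $\alpha>1$,*
$$D_\alpha\le\sum_{\ell=1}^L\Big(\alpha\rho_\ell+2(2+\kappa)\sqrt{\rho_\ell\ln(1+\theta_\ell)}\Big).$$

The proof is in Section 6. For noisy gradient descent, the zCDP parameter is proportional to the number of steps. Suppose that the rungs are spaced by a factor $\eta$, and that the validation budget is divided in the same proportions. Then $\rho_\ell=\eta^{\ell-L}\rho_L$. If $\theta_\ell\le\theta_L$, as in Proposition 3, the sum is at most $(1-\eta^{-1/2})^{-1}$ times its last term. That term is the bound for one random search, so early stopping adds only a constant factor.

**2. A fixed ratio.** In practice $\eta$ is a small constant. Theorem 2 then determines the order of the cost.

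**Corollary 2.** *Let every $\varepsilon_\ell$ equal $\varepsilon\le1$. Let $\eta\ge2$ and $W\ge W_0(1)^2$, and put $J=\ln n_1/\ln(\eta W)$. Then*
$$\varepsilon\lfloor J/96\rfloor\le\varepsilon^*(\eta,W)\le3\varepsilon\lceil3J\rceil.$$

**Proof.** Put $u=\log_\eta W$, so that $J=L/(1+u)$.

For the upper bound, divide the rungs into consecutive groups of size $s=1+\lfloor u/2\rfloor\ge(1+u)/3$, the last group possibly being shorter. Give each group the quota of its first rung, and cut only at its last rung. Apply colored halving with $\kappa=1$ to these $\lceil L/s\rceil\le\lceil3J\rceil$ groups. Since $W_0(1)\eta^{s-1}\le W$, the resulting quotas lie in the original window with probability at least $1-\beta$. Step 1 of the proof of Theorem 2 now applies.

For the lower bound, let $s=\lceil96u\rceil$ and $L'=\lfloor L/s\rfloor\ge\lfloor J/96\rfloor$. We may assume $L'\ge1$. Since $B\le W^3$, we have $\eta^s\ge B^{32}$. Place the hard trainer with $L'$ rungs and ratio $\eta^s$ at the rungs $L+1-si$, for $i=L',\dots,1$. Their quotas are $(\eta^s)^i$. At every other rung, repeat the preceding history and score, using a constant score before the first of the chosen rungs. The added rungs do not change the ranking, so the proofs of Proposition 5 and Theorem 2(b) apply at the chosen rungs. They give a cost of at least $2L'\varepsilon-L'\varepsilon$. $\square$

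**3. Hyperband.** Let it cost $r_\ell=\eta^{\ell-1}$ to bring a run to rung $\ell$, and let the budget $T$ be a multiple of $r_L$. *Bracket $s$* uses only the rungs $s,\dots,L$, with quotas $n_\ell=T/r_\ell$. Hyperband [12] tries all brackets, since it does not know how early the scores become informative.

Put $\beta'=\beta^2/(2L)$. A *trial* draws $s$ uniformly and applies colored halving to bracket $s$, with $\kappa=1$ and failure probability $\beta'$. *Private Hyperband* performs $\mathrm{NB}(1,2L/\beta)$ trials and releases the best result.

**Proposition 7.** *Private Hyperband is $9\sum_\ell\varepsilon_\ell$-DP on every trainer.*

*Suppose in addition that $|S_\ell-S_L|\le\gamma_\ell$ almost surely. For a target $v$, put*
$$p=P(S_L\ge v)>0,\qquad F_\ell=P(S_L\ge v-2\gamma_\ell),\qquad H=\max\Big(1,\max_{\ell<L}r_{\ell+1}F_\ell\Big).$$
*There is a factor $\Gamma$, bounded by a polynomial in $L/\beta$, such that the following holds whenever $T\ge\Gamma\eta H/p$. With probability at least $1-3\beta$, the release has $S_L\ge v$ and the training cost is at most $\Gamma T$.*

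The envelope hypothesis is the one used in [9, 12], and the tuner does not need to know $v$, $p$ or the $\gamma_\ell$. Random search needs a cost of order $r_L/p$, while $L$ is only logarithmic in $r_L$.

**Proof.** A trial is $3\sum_\ell\varepsilon_\ell$-DP, and Lemma 1 multiplies this by 3.

Let $W$ be $W_0(1)$ computed with $\beta'$, and let $N$ be in the window of bracket $s$. Any run that beats, at rung $\ell$, a run with $S_L\ge v$ must itself have $S_L\ge v-2\gamma_\ell$. The expected number of such runs is at most $Wn_sF_\ell$. By Markov's inequality, $\mathrm{SH}(N)$ misses $v$ with probability at most
$$e^{-n_sp}+\sum_{\ell=s}^{L-1}\frac{Wn_sF_\ell}{n_{\ell+1}}\le e^{-Tp/r_s}+\frac{(L-s)WH}{r_s}.$$
Choose the first $s$ with $r_s\ge2LWH/\beta'$, or $s=L$ if there is none. Then $r_s\le2\eta LWH/\beta'$. Take
$$\Gamma=(2LW/\beta')\ln(2/\beta').$$
Both terms above are now at most $\beta'/2$, so $v$ is attainable in bracket $s$.

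By Theorem 2(a), a trial reaches $v$ with probability at least $1/(2L)$. By (2), all trials miss $v$ with probability at most $(1+1/\beta)^{-1}\le\beta$. The expected number of trials whose quotas leave the window is at most $(2L/\beta)\beta'=\beta$. The number of trials exceeds $2L/\beta^2$ with probability at most $\beta$. Outside these events, the cost is at most $(2L/\beta^2)LWT\le\Gamma T$. $\square$

**4. Exact quotas.** Call a tuner *black-box* if it learns about the trainer and the dataset only through its runs. Such a tuner cannot keep up with one exact schedule at a bounded privacy factor, even when it is given more training.

**Proposition 8.** *Let $n=(\eta^3,\eta^2,\eta)$, let $C\ge1$ and $\eta\ge2000C$, and let $1/(\varepsilon\eta)$ be a positive integer. Suppose that a black-box tuner has the following property on all trainers and datasets. Whenever $\mathrm{SH}(n)$ reaches a score $v$ with probability at least $7/8$, the tuner, with probability at least $3/4$, reaches $v$ while completing at most $C\eta$ runs.*

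*Then on some trainer with $\varepsilon_1=\varepsilon_2=\varepsilon_3=\varepsilon$, its privacy cost is at least $\varepsilon\eta/(6000C)$.*

## 6 Proofs of Auxiliary Propositions

**Proof of Proposition 3.** Put $a=t^{-1/\kappa}$, $b=\ln t$ and $A=tb/a$. Then $\theta_L=An_1$ and $W_0=2b^2A/a$.

We have $P(G_j<a)\le a^\kappa/\Gamma(1+\kappa)\le2/t$, where $\Gamma$ is the gamma function. Since $\kappa\le1$, the variable $G_j$ is stochastically dominated by a unit exponential, so $P(G_j>b)\le1/t$. Thus all $G_j$ lie in $[a,b]$, except with probability $3L/t$. Condition on such values. Since $A\ge L$,
$$aAn_1\le\sum_{i\ge j}\Lambda_i\le2bAn_1\quad\text{for every }j,$$
and hence
$$\frac a{2bA}\le n_{j+1}\pi_j\le\frac b{aA}=\frac1t\quad\text{for }j<L.$$
It follows that
$$P(X_j<n_{j+1})\le n_{j+1}\pi_j\le\frac1t,\qquad P(X_j>W_0n_{j+1})\le e^{-W_0n_{j+1}\pi_j}\le\frac1t.$$

The mean $\mu$ of $N_1$ lies in $[tbn_1,\,2bAn_1]$. Chebyshev's inequality gives $P(N_1<n_1)\le\mu/(\mu-n_1)^2\le2/\mu\le1/t$. Markov's inequality gives $P(N_1>W_0n_1)\le a/b\le1/t$.

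If none of these events occurs, then (3) and the monotonicity of the schedule place $N$ in the window. The total failure probability is at most $5L/t=\beta$. $\square$

**Proof of Proposition 4.** Give the root probability 1, and put $R_0=1$. A node at depth $j$ has $\phi^j/R_j\le p(y)\le\phi^j$. By (5), the total probability $c(y)$ of its children satisfies
$$c(y)/p(y)\le m_{j+1}\phi R_j\le\xi.$$
So (7) defines a law.

Apart from its independent label, $Z_\ell$ takes two kinds of values. The first is a node at depth $\ell$. The logarithm of its probability has derivative $\pm\varepsilon'_\ell$ in $h$. The second is a failure immediately after a node $y$ at depth less than $\ell$. This has probability $p(y)-c(y)$, and
$$\Big|\frac d{dh}\ln\big(p(y)-c(y)\big)\Big|\le\varepsilon'_\ell\,\frac{p(y)+c(y)}{p(y)-c(y)}\le(1-2\xi)\frac{1+\xi}{1-\xi}\,\varepsilon_\ell\le\varepsilon_\ell.$$

It remains to see that neighbors $D,D'$ use laws $P_{x,h}$ and $P_{x,h'}$ with a common $x$ and $|h-h'|\le1$. This is clear if both use $P_0$. Otherwise, say $d_x(D)\ge1$. Then $d_x(D')=d_x(D)\pm1\ge0$. Since $d_x+d_y\le0$ for $y\ne x$, no other leaf has $d_y(D')>0$, and the claim follows. $\square$

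**Proof of Proposition 6.** Rényi divergence bounds add under adaptive composition [14]. By Proposition 1, it suffices to treat one search, with parameters $\rho>0$ and $\theta$. We follow the method of [16]. Put $u=\ln(1+\theta)$ and $\chi=2\sqrt{\rho u}$.

Let an event have probabilities $q$ and $q'$ on two neighbors. The numbers $p=(1+\theta q)/(1+\theta)$ and $p'=(1+\theta q')/(1+\theta)$ are the acceptance probabilities of one randomized test, and both are at least $e^{-u}$. Hölder's inequality gives $p'\le(e^{\lambda\rho}p)^{1-1/\lambda}$ for every $\lambda>1$. With $\lambda=1+\sqrt{u/\rho}$,
$$\ln(p'/p)\le(\lambda-1)\rho+u/\lambda\le\chi.$$

The denominators in (2) thus change by a factor of at most $e^{(1+\kappa)\chi}$. On $E$, the density in (2) with respect to $P_D$ is at most $\theta$. Therefore
$$e^{(\alpha-1)D_\alpha}\le e^{(\alpha-1)(1+\kappa)\chi}\big(1+\theta e^{(\alpha-1)\alpha\rho}\big),$$
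which gives $D_\alpha\le(1+\kappa)\chi+\alpha\rho+u/(\alpha-1)$. Rényi divergence is non-decreasing in its order [7]. Applying the last bound at order $\alpha+\sqrt{u/\rho}$ yields $D_\alpha\le\alpha\rho+(2+\kappa)\chi$. $\square$

**Proof of Proposition 8.** Put $j=\lceil24C\rceil\le25C$ and $u(D)=\min(\varepsilon\eta^2|D|/4,\ \eta^2/2)$. At rung 1, a run reveals a group $g\in\{0,\dots,j+1\}$. Group 0 has probability $(\eta^2-u(D))/\eta^3$. Each of the groups $1,\dots,j$ has probability $40/\eta^2$. Group $j+1$ has the remaining probability, which is at least $1/2$. Let $S_1=-g$ and $S_2=g$.

For $1\le x\le j$, trainer $x$ gives a run in group $x$ the final score 1 with probability $3/\eta$. All other final scores are 0. The *null trainer* always gives final score 0. Between neighbors, each group probability changes by a factor of at most $1+\varepsilon/2$, so all these trainers are $\varepsilon$-DP.

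Let $D_x$ have $80(2x-1)/(\varepsilon\eta)$ records. Since $\eta\ge80j$, we have $u(D_x)=20\eta(2x-1)$. Among $\eta^3$ runs on $D_x$, the number in groups below $x$ has mean $\eta^2-20\eta$. The number in groups up to $x$ has mean $\eta^2+20\eta$. By Chebyshev's inequality, except with probability $1/361+2/400<0.01$, the first number is at most $\eta^2-\eta$ and the second is at least $\eta^2$.

In that case $\mathrm{SH}(n)$ promotes at least $\eta$ runs of group $x$ to rung 2, and none from a higher group. All its finalists then belong to group $x$. Under trainer $x$, it reaches score 1 with probability at least $0.99-e^{-3}>7/8$. The tuner must therefore release score 1 on $D_x$ with probability at least $3/4$.

Now run the tuner on the empty dataset under the null trainer. Taking $v=0$ in the hypothesis, it completes at most $C\eta$ runs with probability at least $3/4$. For some $x\in\{1,\dots,j\}$, the expected number of its first $C\eta$ completions that belong to group $x$ is at most $C\eta/j$.

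Couple this execution with one under trainer $x$, so that they agree until a final score of 1 appears. They separate within the first $C\eta$ completions with probability at most $(3/\eta)(C\eta/j)\le1/8$. Under trainer $x$, score 1 is thus released on the empty dataset with probability at most $3/8$. By (1), the privacy cost is at least
$$\frac{\ln2}{|D_x|}\ge\frac{\varepsilon\eta\ln2}{160j}\ge\frac{\varepsilon\eta}{6000C}.\qquad\square$$
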